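# Near-Optimal Utility Design on Arbitrary Information Networks for Gradually Saturating Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study resource allocation by $n$ agents who observe only their neighbors in a directed network. The optimal Price of Anarchy (PoA) of count-based utilities is known to be given by a linear program whose size is in general exponential in $n$. We treat gradually saturating objectives, such as nondecreasing ones in which each added agent lowers the marginal value of a resource by a $\Theta(1/n)$ fraction of its initial value. For these objectives, one semidefinite program governs the inefficiency $1/\mathrm{PoA}-1$. If all actions have comparable total value, it yields in polynomial time, on every network, a design whose inefficiency is within a factor $O(\sqrt{\log n})$ of the best possible. The comparison is with all local designs that ignore the names of resources, separable or not. This guarantee persists when an unknown set of agents becomes blind or isolated. Without the assumption of comparable values, we determine the optimal inefficiency of every vertex-transitive network up to a constant factor. We also show that the best inefficiency attainable with $D\le n/4$ links per agent is $\Theta(1/\sqrt D)$.

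## I. INTRODUCTION

Teams of vehicles, sensors or servers must often divide themselves among tasks without a central coordinator. In the game-theoretic approach, each agent optimizes a utility that it can evaluate from its own observations. A choice of utilities is judged by its Price of Anarchy [1], the fraction of the optimal objective that is secured at every equilibrium.

Utility design is well understood when every agent observes every other. The optimal design for covering games is given in [2], and [3] computes optimal designs for general resource allocation by a linear program (LP). For nondecreasing concave objectives of curvature $c$, [4] obtains the guarantee $1-c/\mathrm e$.

Under limited observation, [5]–[7] bound the efficiency of submodular problems by the number of compromised agents or by independence numbers of the network. Singh, Wesley and Brown [8] extend the LP of [3] to arbitrary networks. Their LP is exponential in the number of dissimilar agents, and it optimizes only over utilities that count observed agents. They ask how the optimal PoA depends on the number of edges, and whether robustness to unanticipated failures can be proved. Singh and Brown [9] then settle supermodular objectives, and set covering on several families of networks. For other concave objectives their evidence is numerical.

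This work identifies the property of a network that matters when the objective saturates gradually, in the sense of Section II-C. It is the value $\vartheta$ of a semidefinite program (SDP) of order $2n$. For such objectives the contributions are as follows.

(i) On every network, if actions have comparable value, $\vartheta$ determines the least inefficiency of any local design within a factor $O(\sqrt{\log n})$. An explicit design attains the upper bound, and stays near-optimal when agents become blind or isolated (Theorems 1 and 5).

(ii) For unrestricted games, the optimal PoA tends to one exactly when $\vartheta$ tends to zero. On vertex-transitive networks, a spectral norm determines the optimal inefficiency within a constant factor (Theorems 2 and 3).

(iii) The best network with $D\le n/4$ links per agent has inefficiency $\Theta(1/\sqrt D)$, whatever the number of agents (Theorem 4).

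Several tools come from earlier work. The reduction to two-action games follows [3], [8], and the upper bounds use the smoothness argument of [10]. Chen, Valiant and Valiant [11] choose weighted estimators of a mean by an SDP. Our SDP also chooses such estimators, with a different objective. The lower bounds use Gaussian sign rounding and truncation [12], [13]. The spectral norm in Theorem 3 is a variant of the averaging factor of Xiao and Boyd [14]. Conlon and Zhao [15] showed that discrepancy and spectral norm are equivalent on vertex-transitive graphs, and Theorem 3 is in the same spirit.

## II. PROBLEM DESCRIPTION

The model is that of [8]. There are agents $N=\{1,\dots,n\}$, with $n\ge2$, and finitely many resources $r$ with values $v_r\ge0$. Agent $i$ chooses a set of resources $a_i$ from an action set $\mathcal A_i$. If $A_r$ is the set of agents that choose $r$ in the profile $\mathbf a$, the system objective is
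$$W(\mathbf a)=\sum_r v_r\,w(|A_r|).$$
The basis function satisfies $w(0)=0$ and $w(j)>0$ for $j\ge1$. We assume that $W$ is not identically zero.

### A. Local Utility Designs

The network $\mathcal N$ specifies the set $O_i\subseteq N\setminus\{i\}$ of other agents that $i$ observes. A pair $(i,j)$ with $j\in O_i$ is a *link*.

**Definition 1 (Local design).** A local design assigns utilities $U_i$ to every game so that

1. $U_i(\mathbf a)$ depends only on the resources and their values, on $\mathcal A_i$, on $a_i$, and on $(a_j)_{j\in O_i}$;
2. $U_i(\mathbf a)$ is unchanged if the resources are renamed throughout these data.

The design may depend arbitrarily on $w$, $\mathcal N$ and $i$.

The mechanisms of [8] are the *count-based* local designs, $U_i(\mathbf a)=\sum_{r\in a_i}v_rf_i(1+|A_r\cap O_i|)$. A general local design may distinguish between neighbors and need not be additive over resources.

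### B. Inefficiency of a Design

Write $v(a_i)=\sum_{r\in a_i}v_r$. For $\beta\ge1$, a game is *$\beta$-balanced* if there is $s>0$ such that $s\le v(a_i)\le\beta s$ for all $i$ and all $a_i\in\mathcal A_i$. This holds, for example, when all actions contain the same positive number of resources and all values lie in $[1,\beta]$.

The inefficiency of a design $U$ is
$$L_\beta(U)=\sup\ \frac{\max_{\mathbf b}W(\mathbf b)}{W(\mathbf a)}-1,$$
where the supremum is over all $\beta$-balanced games and their pure Nash equilibria $\mathbf a$. We write $L_\infty(U)$ when all games are allowed, so that the PoA of [8] is $1/(1+L_\infty(U))$. Let $L^*_\beta$ be the infimum of $L_\beta(U)$ over local designs. Then $L_1^*\le L_\beta^*\le L_\infty^*$.

### C. Gradually Saturating Objectives

Throughout, $w$ is concave: the increments $d_j=w(j)-w(j-1)$ are nonincreasing. Define
$$m=\frac{n}{w(1)}\min_{1\le j<n}(d_j-d_{j+1}),\qquad M=\frac{n^2}{w(n)}\max_{1\le j<n}(d_j-d_{j+1}).$$
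A family of basis functions *saturates gradually* if $m$ and $M$ lie between positive constants independent of $n$.

One example is vehicle-target assignment, $w(j)=1-(1-1/n)^j$, for which $m\ge1/\mathrm e$ and $M\le \mathrm e/(\mathrm e-1)$. Another is $w(j)=\varphi(j/n)$ for any fixed $C^2$ function with $\varphi(0)=0<\varphi(1)$ and $\varphi''<0$ on $[0,1]$.

Bounds stated in terms of $m$ and $M$ hold for every concave $w$. They are far from tight for set covering and for $w(j)=\sqrt j$, where $M$ grows with $n$. Numerical constants are not optimized.

## III. SEMIDEFINITE PROGRAM FOR PRICE OF ANARCHY

Let $J$ be the all-ones matrix. Consider triples $(P,p,q)$ in which $P\in\mathbb R^{n\times n}$ is zero outside the links and $p,q\in\mathbb R^n_{\ge0}$. Call a triple *feasible* if
$$2y^\top(J-P)z-(\mathbf 1^\top y)^2\ \le\ \sum_ip_iy_i^2+\sum_jq_jz_j^2\qquad\text{for all }y,z\in\mathbb R^n.\tag{1}$$
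This is a linear matrix inequality of order $2n$. Define
$$\vartheta=\vartheta(\mathcal N)=\min\Big\{\frac1{n^2}\sum_i(p_i+q_i):\ (P,p,q)\text{ feasible}\Big\}.\tag{2}$$

Let $d(\cdot)$ interpolate the values $d(j-\tfrac12)=d_j$ linearly, and let it be constant on each side of $[\tfrac12,n-\tfrac12]$. A feasible triple defines the design
$$U_i(\mathbf a)=\sum_{r\in a_i}v_r\;d\Big(\sum_{j\in A_r\cap O_i}P_{ij}-\frac{p_i}2\Big).\tag{3}$$
Each agent estimates the load on a resource by a weighted count, lowers the estimate by a fixed amount, and receives the marginal value at that load. The weights do not depend on $w$. The main result is that no local design does much better (all proofs are in the Appendix).

**Theorem 1 (SDP bounds on the optimal PoA).** *For every network and every concave basis function:*

*(i) For any feasible triple, the design (3) satisfies*
$$L_\beta\le\frac{\beta M}{n^2}\sum_i(p_i+q_i),\qquad L_\infty\le\frac Mn\max_i\,(p_i+q_i).$$

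*(ii) For every $1\le\beta<\infty$,*
$$\frac{m\,\vartheta}{512\sqrt{\ln(\mathrm e/\vartheta)}}\ \le\ L^*_\beta\ \le\ \beta M\vartheta .$$

**Remark 1.** Pure equilibria need not exist on a general network [8]. Every upper bound on inefficiency in this paper also holds, in expectation, at coarse correlated equilibria, which always exist. Every lower bound is witnessed by a pure equilibrium.

### A. Dual Semidefinite Program

A bar denotes an average over the agents. Written in terms of vectors $\xi_i,\zeta_j\in\mathbb R^{2n}$, the dual of (2) is
$$\vartheta=\max\Big\{2\langle\bar\xi,\bar\zeta\rangle-\|\bar\xi\|^2:\ \|\xi_i\|\le1,\ \|\zeta_j\|=1,\ \xi_i\perp\zeta_j\text{ for every link }(i,j)\Big\}.\tag{4}$$
Both programs are strictly feasible: take $p,q$ large in (2), and the Gram matrix $\mathrm{diag}(I/2,I)$ in (4). Hence the two values agree and are attained. The constraints resemble Lovász's orthonormal representations [16]. The vector $\zeta_j$ encodes the behavior of agent $j$, and $\xi_i$ is a direction that agent $i$ cannot see.

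The objective in (4) is at most $\|\bar\zeta\|^2\le1$. Taking $\xi_i=\zeta_i$ orthonormal gives the value $1/n$. Thus $1/n\le\vartheta\le1$, and (2) can be solved to any fixed relative accuracy in polynomial time. When $m>0$, the design obtained from an optimal triple is within a factor $512\,\beta\,(M/m)\sqrt{\ln(\mathrm en)}$ of $L^*_\beta$.

## IV. OPTIMAL PRICE OF ANARCHY FOR UNRESTRICTED GAMES

Without balance, a few poorly informed agents can control most of the value. The parameter $\vartheta$ still decides whether the PoA can approach one.

**Theorem 2 (General networks).**

*(i) For every network and concave $w$, $L^*_\infty\le2M\sqrt\vartheta$.*

*(ii) The square root is necessary. For each integer $k$ with $\sqrt n\le k\le n$, there is a network with $\vartheta\le4k^2/n^2$ and $L_\infty^*\ge mk/(4n)$.*

*(iii) Let $\varphi:[0,1]\to\mathbb R$ be concave, Lipschitz and not linear, with $\varphi(0)=0<\varphi(1)$. For networks $\mathcal N_n$ on $n$ agents and $w(j)=\varphi(j/n)$, we have $L_\infty^*\to0$ if and only if $\vartheta(\mathcal N_n)\to0$.*

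### A. Vertex-Transitive Networks

A network is vertex-transitive if its link-preserving permutations act transitively on the agents. With $\|\cdot\|$ the spectral norm, define
$$\lambda=\frac1n\min\{\|J-P\|:\ P\text{ is zero outside the links}\}.$$
We have $1/n\le\lambda\le1$, because $J-P$ has unit diagonal and $P=0$ is allowed. A minimizing $P$, together with $p_i=q_i=n\lambda$, is feasible. We call the resulting design (3) the *spectral design*. By Theorem 1(i), it has $L_\infty\le2M\lambda$ on every network.

**Theorem 3 (Optimal PoA under symmetry).** *On a vertex-transitive network:*

*(i) For every concave $w$, $\ m\lambda/512\le L_1^*\le L_\infty^*\le2M\lambda$.*

*(ii) For $w(j)=\min(j,K)$ with an integer $K\in[n/4,3n/4]$, $\ \sqrt\lambda/100\le L_1^*\le L_\infty^*\le129\sqrt\lambda$.*

Part (ii) shows that abrupt saturation changes the exponent but not the parameter. The complete network has $\lambda=1/n$, and there part (ii) agrees with the full-information PoA $1-K^K\mathrm e^{-K}/K!$ of [4].

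### B. Dependence on the Number of Links

**Theorem 4 (Optimal PoA for a link budget).** *Let $w$ be concave and let $D$ be an integer with $1\le D\le n/4$.*

*(i) Every network with at most $nD$ links has $L_1^*\ge2^{-14}\,m/\sqrt D$.*

*(ii) Some network with at most $nD$ links has $L^*_\infty\le10M/\sqrt D$.*

For gradually saturating objectives, this answers the question of [8] about the number of edges. For small $\epsilon$ and large $n$, a PoA of $1-\epsilon$ requires $\Theta(\epsilon^{-2})$ links per agent, and that many suffice.

## V. NETWORKS WITH BLIND OR ISOLATED AGENTS

Suppose that utilities are designed for $\mathcal N$, and that afterwards an arbitrary set of $\kappa$ agents fails. A failed agent observes no one. It is *blind* if it can still be observed as before, and *isolated* if no one can observe it. Both kinds may occur together. Let $\mathcal N'$ be the resulting network. All agents keep the utilities (3), omitting from the inner sum the agents they no longer observe.

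**Theorem 5 (Robustness).** *Let $w$ be concave.*

*(i) For every $\mathcal N$ and $1\le\beta<\infty$, the design built from an optimal triple for $\mathcal N$ satisfies, on $\mathcal N'$,*
$$L_\beta\ \le\ \beta M\vartheta(\mathcal N)+\frac{5M\kappa}{2n}\ \le\ (\beta+3)M\,\vartheta(\mathcal N').$$

*(ii) Let $\mathcal N$ be vertex-transitive with parameter $\lambda$. On $\mathcal N'$, the spectral design for $\mathcal N$ has $L_\infty\le M\big(2\lambda+\frac{5\kappa}{2n}\big)$, while every local design has $L_1\ge m\max\big(\frac\lambda{512},\frac{\kappa}{32n}\big)$.*

For gradually saturating objectives and fixed $\beta$, Theorem 1(ii) now shows that advance knowledge of the failures reduces the inefficiency by a factor of at most $O(\sqrt{\log n})$. If $\mathcal N$ is vertex-transitive, the factor is constant and balance is not needed. This includes the complete network, for which [8] observed such robustness numerically with a different basis function and design.

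## VI. EXAMPLES

### A. Dense Networks Can Be Worse Than Sparse Ones

If no agent in $S$ observes an agent in $T$, then $J-P$ has an all-ones block, so $\lambda\ge\sqrt{|S||T|}/n$. Two disjoint cliques of equal size therefore have $L_1^*\ge m/1024$, although they have about $n^2/2$ links and independence number two.

The networks of Theorem 4(ii) have independence number at least $n/(2D+1)$, by Turán's theorem, and inefficiency at most $10M/\sqrt D$. For gradually saturating objectives and a large constant $D$, they are better than the two cliques. The independence number, which limits efficiency for general submodular objectives [7], ranks these networks in the opposite order.

### B. Count-Based Designs on Expanders

Let $C$ be the adjacency matrix of a $D$-regular undirected network, and let $\sigma=\|C-\frac DnJ\|$. The triple $P=\frac nDC$, $p_i=q_i=n\sigma/D$ is feasible. Its design is count-based and has $L_\infty\le2M\sigma/D$. Hence, on a connected non-bipartite Ramanujan graph with $D\le n/4$, the LP of [8] has optimal value $1+\Theta(1/\sqrt D)$ for gradually saturating objectives.

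## VII. CONCLUSIONS

For gradually saturating objectives, the value of an information network lies in how well its agents can agree on weighted estimates of load. One SDP measures this ability. For balanced games it gives a near-optimal design on every network, and that design tolerates blind and isolated agents. The same method gives the optimal order of inefficiency for vertex-transitive networks and for a budget of at most $n/4$ links per agent.

Two questions remain open. We do not know whether the factor $\sqrt{\ln(\mathrm e/\vartheta)}$ in Theorem 1 is necessary. We also do not know whether $L^*_\infty$ can be approximated within a polylogarithmic factor in polynomial time on general networks.

## APPENDIX

## PROOF OF THEOREM 1

Let $\mathbf 1_A$ be the indicator vector of $A\subseteq N$. A *rule* is a map $F:2^N\to\mathbb R^n$ in which $F_i(A)$ depends only on $A\cap O_i$. For any real function $w$ on $\{0,\dots,n\}$ and any $f\in\mathbb R^n$, put
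$$\Delta_w(A,f)=\max_{B\subseteq N}\big\{w(|B|)-w(|A|)+f^\top(\mathbf 1_A-\mathbf 1_B)\big\},\qquad\Gamma(w)=\inf_F\max_A\Delta_w(A,F(A)).$$
Both are nonnegative, since $B=A$ is allowed. For the reference function $w_0(j)=-j^2/2$, let $\Lambda=32\,\Gamma(w_0)/n^2$ and
$$Q(A,\ell)=\Delta_{w_0}(A,-\ell)=\max_B\Big\{\frac{|A|^2-|B|^2}2-\ell^\top(\mathbf 1_A-\mathbf 1_B)\Big\}.\tag{5}$$

We use three facts, which are proved in Lemmas 1–4 below.

**F.1** Suppose that a rule $\ell$ satisfies $Q(A,\ell(A))\le\epsilon_0|A|+\sum_{i\in A}\epsilon_i$ for all $A$, where $\epsilon_0,\dots,\epsilon_n\ge0$. Then the design $U_i=\sum_{r\in a_i}v_r\,d(\ell_i(A_r))$ has
$$L_\beta\le\frac{M\epsilon_0}{n}+\frac{\beta M}{n^2}\sum_{i\in N}\epsilon_i.$$
If $\epsilon_1=\dots=\epsilon_n=0$, then also $L_\infty\le M\epsilon_0/n$.

**F.2** $L_1^*\ge m\Lambda/32$.

**F.3** Let $x_j\in\{-1,1\}$ and $h_i\in[-1,1]$ be random variables with $\mathbb E[h_i\mid(x_j)_{j\in O_i}]=0$ for all $i$. Then $\Lambda\ge\mathbb E[2\bar x\bar h-\bar h^2]+1/n$.

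*Part (i).* Take $\ell(A)=P\mathbf 1_A-p/2$ and $y=\mathbf 1_A-\mathbf 1_B$. We have $|A|^2-|B|^2=2y^\top J\mathbf 1_A-(\mathbf 1^\top y)^2$. By (1), twice the expression maximized in (5) is
$$2y^\top(J-P)\mathbf 1_A-(\mathbf 1^\top y)^2+p^\top y\ \le\ \sum_ip_i(y_i^2+y_i)+\sum_{j\in A}q_j.$$
The number $y_i^2+y_i$ is $2$ for $i\in A\setminus B$ and $0$ otherwise. Hence
$$Q(A,P\mathbf 1_A-p/2)\le\sum_{i\in A}(p_i+q_i),\tag{6}$$
and F.1 gives both bounds.

*Part (ii).* The upper bound is part (i). For the lower bound, take optimal vectors in (4) and let $s=\langle\bar\xi,\bar\zeta\rangle$. Then $s\ge\vartheta/2$ and $\|\bar\xi\|^2\le2s$.

Let $[z]_T$ denote $z$ truncated to $[-T,T]$. For a standard normal variable $Z$,
$$\mathbb E(Z-[Z]_T)^2=\frac{2}{\sqrt{2\pi}}\int_0^\infty t^2\mathrm e^{-(T+t)^2/2}\,dt\le \mathrm e^{-T^2/2}.\tag{7}$$
The same bound holds for centered normal variables of smaller variance. Set $T=4\sqrt{\ln(\mathrm e/\vartheta)}\ge4$ and $\delta=\mathrm e^{-T^2/4}$. Then $\delta=(\vartheta/\mathrm e)^4\le s/27$.

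For a standard Gaussian vector $g$, define
$$x_j=\operatorname{sign}\langle g,\zeta_j\rangle,\qquad h_i=[\langle g,\xi_i\rangle]_T/T.$$
By orthogonality, $h_i$ is independent of $(x_j)_{j\in O_i}$. It has mean zero, so F.3 applies.

By (7) and the triangle inequality, $T\bar h$ is within $\delta$ of $\langle g,\bar\xi\rangle$ in $L^2$. Also $\mathbb E[\bar x\langle g,\bar\xi\rangle]=\sqrt{2/\pi}\,s$. Therefore
$$\Lambda\ge\frac{2\sqrt{2/\pi}\,s-2\delta}{T}-\frac{4s+2\delta^2}{T^2}\ge\frac{0.595\,s-2.5\,\delta}{T}\ge\frac s{2T}\ge\frac{\vartheta}{16\sqrt{\ln(\mathrm e/\vartheta)}}.\tag{8}$$
F.2 completes the proof. ∎

**Lemma 1.** *Let $w$ be any function on $\{0,\dots,n\}$ whose increments satisfy $0\le k_-\le d_j-d_{j+1}\le k_+$. Then $\Delta_w(A,d(\ell))\le k_+Q(A,\ell)$, where $d$ acts entrywise, and $\Gamma(w)\ge k_-\Gamma(w_0)$.*

**Proof:** Consider the list of $2n$ numbers $d_1,\dots,d_n,f_1,\dots,f_n$. A set $B$ selects $n$ of them, namely $d_1,\dots,d_{|B|}$ and the $f_i$ with $i\notin B$. The expression maximized in $\Delta_w(A,f)$ is the sum selected by $B$ minus the sum selected by $A$. Since the $d_j$ are nonincreasing, the best $B$ selects $n$ largest numbers of the list. Cancel the common entries and pair up the rest. This writes $\Delta_w(A,f)$ as a sum of differences $t-t'$ with $t\ge t'$.

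Let $\psi$ be nondecreasing and $c$-Lipschitz, and let $\tilde w$ have increments $\psi(d_j)$. Applying $\psi$ to the list keeps the $n$ largest entries largest, and multiplies each difference by at most $c$. Thus
$$\Delta_{\tilde w}(A,\psi(f))\le c\,\Delta_w(A,f).$$

The increments of $w_0$ are $\frac12-j$. The map $t\mapsto d(-t)$ sends them to the $d_j$ and is $k_+$-Lipschitz, which proves the first claim. If $k_->0$, a nondecreasing $(1/k_-)$-Lipschitz map sends each $d_j$ to $\frac12-j$. It takes rules to rules, which proves the second claim. If $k_-=0$, that claim is trivial. ∎

**Lemma 2.** *F.1 holds.*

**Proof:** Let $F=d\circ\ell$. Take profiles $\mathbf a,\mathbf b$ with sets of users $A_r,B_r$. Since $F_i(A)$ does not depend on whether $i\in A$,
$$\sum_i\big[U_i(\mathbf a)-U_i(b_i,\mathbf a_{-i})\big]=\sum_rv_rF(A_r)^\top(\mathbf 1_{A_r}-\mathbf 1_{B_r}).$$
Lemma 1 with $k_+=Mw(n)/n^2$ gives
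$$W(\mathbf b)-W(\mathbf a)+\sum_i\big[U_i(\mathbf a)-U_i(b_i,\mathbf a_{-i})\big]\le\frac{Mw(n)}{n^2}\sum_{i\in N}(\epsilon_0+\epsilon_i)\,v(a_i).$$

By concavity, $W(\mathbf a)\ge\frac{w(n)}n\sum_iv(a_i)$. In a $\beta$-balanced game this also gives $w(n)v(a_i)\le\beta W(\mathbf a)$ for each $i$. So the right side is at most $W(\mathbf a)$ times the bound claimed in F.1. Take $\mathbf b$ optimal. The sum of utility differences is nonnegative at a Nash equilibrium, and has nonnegative expectation at a coarse correlated equilibrium. ∎

**Lemma 3.** *Every local design has $L_1\ge\Gamma(w)/(n\,w(1))$. In particular, F.2 holds.*

**Proof:** The number $\Gamma(w)$ is the value of a finite LP. By duality, it is the maximum of $\sum_{A,B}\theta(A,B)\,[w(|B|)-w(|A|)]$ over probability distributions $\theta$ that satisfy
$$\theta\{i\in A\setminus B,\ A\cap O_i=S\}=\theta\{i\in B\setminus A,\ A\cap O_i=S\}\quad\text{for all }i\text{ and }S\subseteq O_i.\tag{9}$$
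These constraints have integer coefficients, so some optimal $\theta$ is rational. Choose a positive integer $K$ such that $K\theta$ is integral.

Create $K\theta(A,B)$ resources of value one for each type $(A,B)$. Let $a_i$ contain those with $i\in A$, and let $b_i$ contain those with $i\in B$. By (9), $|a_i|=|b_i|\le K$. Add the same $K-|a_i|$ private unit resources to both actions, and put $\mathcal A_i=\{a_i,b_i\}$. This game is $1$-balanced.

Fix $i$. By (9), the resources of $a_i\setminus b_i$ can be paired with those of $b_i\setminus a_i$ so that paired resources have the same users in $O_i$ under $\mathbf a$. Exchanging the names within every pair swaps $a_i$ and $b_i$. It preserves the values, the set $\mathcal A_i$, and each $a_j$ with $j\in O_i$. By Definition 1, $U_i(\mathbf a)=U_i(b_i,\mathbf a_{-i})$.

Thus $\mathbf a$ is an equilibrium for every local design. Moreover $W(\mathbf b)-W(\mathbf a)=K\Gamma(w)$ and $0<W(\mathbf a)\le nK\,w(1)$, which proves the first claim. F.2 follows from Lemma 1 with $k_-=m\,w(1)/n$. ∎

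**Lemma 4.** *Let $u,u'$ be random vectors in $[0,1]^n$ with $\mathbb E[u_i-u_i'\mid(u_j)_{j\in O_i}]=0$ for all $i$. Given $(u,u')$, let $A$ contain each $j$ independently with probability $u_j$. For any $w$, interpolated linearly,*
$$\Gamma(w)\ge\mathbb E\,w(\mathbf 1^\top u')-\mathbb E\,w(|A|).$$
*In particular, F.3 holds.*

**Proof:** Place half-open intervals of lengths $u'_1,\dots,u_n'$ end to end. Put $i$ in $B$ if its interval meets $t+\mathbb Z$, where $t$ is uniform on $[0,1)$ and independent of everything else. Given $(u,u')$, agent $i$ lies in $B$ with probability $u_i'$, and $|B|$ is the floor or the ceiling of $\mathbf 1^\top u'$. Hence $\mathbb E\,w(|B|)=\mathbb E\,w(\mathbf 1^\top u')$.

For any rule $F$, conditional independence gives
$$\mathbb E\big[F_i(A)(\mathbf 1_A-\mathbf 1_B)_i\mid u,u'\big]=(u_i-u_i')\,\mathbb E[F_i(A)\mid u,u'].$$
The last factor is a function of $(u_j)_{j\in O_i}$, so the product has mean zero. Averaging the expression that defines $\Delta_w$ proves the inequality.

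For F.3, take $w=w_0$, $u_j=\frac12+\frac{x_j}4$ and $u_i'=u_i-\frac{h_i}4$. The conditional variance of $|A|$ is $3n/16$. The interpolated function satisfies $w_0(t)\ge-t^2/2-1/8$. Since $\mathbb E\bar h=0$,
$$2\Gamma(w_0)\ge\frac{n^2}{16}\,\mathbb E[2\bar x\bar h-\bar h^2]+\frac{3n}{16}-\frac14.$$
For $n\ge2$ the last two terms sum to at least $n/16$. ∎

## PROOF OF THEOREM 2

*Part (i).* Take an optimal triple. Let $t=n\sqrt\vartheta$ and $Z=\{i:p_i+q_i>t\}$, so that $|Z|\le t$. Put $\ell_i(A)=0$ for $i\in Z$, and $\ell_i(A)=(P\mathbf 1_{A\setminus Z})_i-p_i/2$ otherwise. For all $A$ and $B$,
$$|A|^2-|B|^2\le|A\setminus Z|^2-|B\setminus Z|^2+2t|A|.$$
Applying (6) to $A\setminus Z$ gives $Q(A,\ell(A))\le2t|A|$. Now use F.1.

*Part (ii).* From the complete network, delete all links inside a set $S$ of size $k$. Put $P_{ij}=1$ on the remaining links. Put $p_i=q_i=k$ on $S$ and $p_i=q_i=1$ elsewhere. Since $J-P=\mathbf 1_S\mathbf 1_S^\top+\operatorname{diag}(\mathbf 1_{N\setminus S})$, the triple is feasible. Thus $\vartheta\le2(k^2+n)/n^2\le4k^2/n^2$.

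Let each agent in $S$ choose between one common unit resource and a private unit resource. Give the other agents only the empty action. By invariance under renaming, it is an equilibrium for all of $S$ to choose the common resource. Therefore
$$L_\infty^*\ge\frac{k\,w(1)-w(k)}{w(k)}\ge\frac{\sum_{j\le k}(d_1-d_j)}{k\,w(1)}\ge\frac{m(k-1)}{2n}\ge\frac{mk}{4n}.$$

*Part (iii), sufficiency.* Extend $\varphi$ beyond $1$ with its final slope, and put
$$\varphi_t(x)=\frac1t\int_0^t[\varphi(x+s)-\varphi(s)]\,ds.$$
This function is concave, vanishes at zero and has a Lipschitz derivative. As $t\downarrow0$, the continuous functions $\varphi_t(x)/x$ increase to $\varphi(x)/x$ on $[0,1]$. The limit is continuous and at least $\varphi(1)$. By Dini's theorem, for any $\eta\in(0,1)$ there is $t$ with $(1-\eta)\varphi\le\varphi_t\le\varphi$.

Use the design of part (i) for the basis function $\varphi_t(j/n)$, whose parameter $M_t$ is bounded in $n$. It gives $1+L_\infty^*\le(1+2M_t\sqrt\vartheta)/(1-\eta)$. Hence $\vartheta\to0$ implies $L^*_\infty\to0$.

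*Part (iii), necessity.* Choose $s\in(0,\frac18)$ such that $\varphi$ is not affine on $[3s,1-3s]$. Put each agent in a set $H$ independently with probability $s$. Draw $t$ uniformly from $[0,1]$, and put each agent outside $H$ in a set $Z$ independently with probability $t$. Write $A'=(A\cap H)\cup Z$, and define $\hat w(|A|)=\mathbb E\,w(|A'|)$.

If $F$ is a rule, so is $\hat F_i(A)=\mathbb E[\mathbf 1\{i\in H\}F_i(A')]$. The vector $\mathbf 1_{A'}-\mathbf 1_{B'}$ equals $\mathbf 1_A-\mathbf 1_B$ on $H$ and vanishes elsewhere. Averaging therefore gives $\Gamma(\hat w)\le\Gamma(w)$.

To compute a second difference of $\hat w$, add two specified agents to a set $A$ of size $j-1$. The mixed difference vanishes unless both lie in $H$. Thus
$$\hat d_j-\hat d_{j+1}=s^2\,\mathbb E[d_{k+1}-d_{k+2}],$$
where $k$ counts the other $n-2$ agents in $A'$.

With probability at least $\frac12$, at most $2sn$ of those agents lie in $H$. Given such an $H$, the count $k$ is uniform on an interval of at most $n$ integers, because a binomial variable with a uniform parameter is uniform. This interval contains every integer in $[2sn,\,n-2-2sn]$. Telescoping gives, for large $n$,
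$$\hat d_j-\hat d_{j+1}\ge\frac{s^2}{2n^2}\big[\varphi'_+(3s)-\varphi'_-(1-3s)\big]=:\frac c{n^2},\qquad c>0.$$
By Lemma 1, $\Gamma(w)\ge c\Lambda/32$. Since $n\,w(1)\le\varphi'_+(0)$, Lemma 3 and (8) show that $L^*_\infty\to0$ forces $\vartheta\to0$. ∎

## PROOF OF THEOREM 3

For an $n\times n$ matrix $X$, let $\operatorname{avg}X$ be the average of its entries and $\|X\|_*$ its trace norm. Let $\circ$ denote the entrywise product. Put
$$X_L=(XX^\top)^{1/2},\qquad X_R=(X^\top X)^{1/2},\qquad\Sigma=\begin{pmatrix}X_L&X\\X^\top&X_R\end{pmatrix}.$$
The singular value decomposition shows that $\Sigma\succeq0$, and that $X$, $X_L$ and $X_R$ have equal Frobenius norms.

By duality of the spectral and trace norms,
$$\lambda=\max\{\operatorname{avg}X:\ X\text{ vanishes on the links},\ \|X\|_*\le n\}.\tag{10}$$
Average a maximizer over the link-preserving permutations, and call the result $X$. It is still a maximizer, and $\|X\|_*=n$ because $\lambda>0$.

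The matrices $X_L$ and $X_R$ are invariant and have trace $n$, so by transitivity they have unit diagonal. All row and column sums of $X$ equal $n\lambda$. Hence $X_L\mathbf 1=X_R\mathbf 1=n\lambda\mathbf 1$.

By the Schur product theorem, $\Sigma\circ\Sigma$ is a Gram matrix of unit vectors. Its block $X\circ X$ is thus a product of two matrices of Frobenius norm $\sqrt n$, so $\|X\circ X\|_*\le n$. This block also vanishes on the links, so it is feasible in (10). We conclude that
$$\operatorname{avg}X=\operatorname{avg}X_L=\operatorname{avg}X_R=\lambda,\qquad\operatorname{avg}(X\circ X)\le\lambda.\tag{11}$$

*Part (i).* The spectral design gives the upper bound. The power series of $\arcsin$ has nonnegative coefficients, so
$$\Big|\tfrac2\pi\arcsin z-\tfrac2\pi z\Big|\le\big(1-\tfrac2\pi\big)z^2\qquad(|z|\le1).\tag{12}$$
With $\arcsin$ applied entrywise, (11) and (12) give $\frac2\pi\operatorname{avg}(\arcsin X)\ge(\frac4\pi-1)\lambda\ge\lambda/4$. Lemma 5 below, with $\tau=\lambda$ and $\eta=\frac14$, yields $\Lambda\ge\lambda/16$. Now use F.2.

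*Part (ii), upper bound.* Let $t=\lceil K\sqrt\lambda\rceil\le K$. Let $\tilde w(j)$ be the average of $\min(j,k)$ over $k=K-t+1,\dots,K$. Since $\min(j,k)\ge\frac kKw(j)$,
$$w\ge\tilde w\ge\big(1-\tfrac{\sqrt\lambda}2\big)w\ge\frac{w}{1+\sqrt\lambda}.$$
The parameter $M$ of $\tilde w$ is at most $2n^2/(tK)\le32/\sqrt\lambda$. The spectral design for $\tilde w$ therefore has, for the objective $w$,
$$1+L_\infty\le(1+\sqrt\lambda)(1+64\sqrt\lambda)\le1+129\sqrt\lambda.$$

*Part (ii), lower bound.* Let $(g,g')$ be a centered Gaussian vector with covariance $\Sigma$. By (11), $\bar g=\bar g'$ almost surely, and this variable has variance $\lambda$.

Write $[z]_4=az+\rho(z)$, where $\rho$ is orthogonal to $1$ and $z$ under the standard normal law. By (7), both $|1-a|$ and $\|\rho\|_{L^2}$ are at most $\delta=\mathrm e^{-4}$. The Hermite expansion of $\rho$ gives $\mathbb E[\rho(Z)\rho(Z')]\le\delta^2c^2$ for jointly Gaussian standard normal variables with correlation $c$. By (11), the averages $R=\frac1n\sum_i\rho(g_i)$ and $R'=\frac1n\sum_j\rho(g_j')$ thus have $L^2$ norm at most $\delta\sqrt\lambda$.

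Apply Lemma 4 with
$$u_j=\frac Kn+\frac{[g_j']_4}{32},\qquad u_i'=u_i-\frac{[g_i]_4}{32}.$$
These lie in $[0,1]$, and $g_i$ is independent of $(g'_j)_{j\in O_i}$. By Jensen's inequality, $\mathbb E\,w(|A|)\le\mathbb E\,w(\mathbf 1^\top u)$. Since $w(K+z)=K+(z-|z|)/2$,
$$\Gamma(w)\ge\frac n{64}\Big(\mathbb E|a\bar g+R'|-\mathbb E|R'-R|\Big)\ge\frac{n\sqrt\lambda}{64}\Big((1-\delta)\sqrt{2/\pi}-3\delta\Big)\ge\frac{n\sqrt\lambda}{100}.$$
Lemma 3 completes the proof. ∎

**Lemma 5.** *On any network, let $X$ vanish on the links, and let the diagonal entries of $X_L$ and $X_R$ be at most one. Suppose that $\operatorname{avg}X_L\le\tau$, that $\operatorname{avg}(X\circ X)\le\tau$, and that $\frac2\pi\operatorname{avg}(\arcsin X)\ge\eta\tau$ for some $\eta\in[0,1]$. Then $\Lambda\ge\eta^2\tau$.*

**Proof:** Raise the diagonal entries of $\Sigma$ to one, and let $(g,g')$ be a centered Gaussian vector with this covariance. Put $x_j=\operatorname{sign}g_j'$ and $h_i=\eta\operatorname{sign}g_i$. Since $X$ vanishes on the links, F.3 applies.

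The signs of two jointly Gaussian standard normal variables with correlation $c$ have correlation $\frac2\pi\arcsin c$. Hence $\mathbb E[\bar x\bar h]\ge\eta^2\tau$. Applying (12) to the off-diagonal entries of $X_L$ gives
$$\mathbb E\bar h^2\le\eta^2\Big(\frac1n+\frac2\pi\operatorname{avg}X_L+\Big(1-\frac2\pi\Big)\operatorname{avg}(X_L\circ X_L)\Big)\le\frac1n+\eta^2\tau.$$
The claim follows from F.3. ∎

## PROOF OF THEOREM 4

*Part (i).* Let $S$ be the set of agents that observe at most $4D$ others. Let $T$ be the set of agents observed by at most $4D$ others. Each has size at least $3n/4$. Let $C$ be the $n\times n$ indicator matrix of the links in $S\times T$, and put $Y=\mathbf 1_S\mathbf 1_T^\top-C$. This is a zero-one matrix that vanishes on the links, and
$$\operatorname{avg}Y\ge\frac9{16}-\frac Dn\ge\frac5{16}.$$

We bound the diagonal of $Y_L$ using $z^\top Y_Lz\le\|z\|\,\|Y^\top z\|$. For $i\notin S$ this gives $(Y_L)_{ii}=0$. For $i\in S$, write $\mathbf 1_{\{i\}}=z+z'$ with $z'=\mathbf 1_S/|S|$. Then $\|z\|\le1$ and $z\perp\mathbf 1_S$.

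The vector $Y^\top z=-C^\top z$ is the difference between an average of rows of $C$ and one row of $C$. Its norm is therefore at most $4\sqrt D$. Also $\|z'\|\,\|Y^\top z'\|\le\sqrt{n/|S|}\le\sqrt{4/3}$. Since $Y_L\succeq0$,
$$(Y_L)_{ii}\le2\big(4\sqrt D+\sqrt{4/3}\big)\le11\sqrt D.$$
The same argument applies to $Y_R$.

Put $\tau=1/(11\sqrt D)$ and $X=\tau Y$. Then $\operatorname{avg}X_L\le\|X\|/n\le\tau$ and $\operatorname{avg}(X\circ X)\le\tau^2\le\tau$. Because $X$ is entrywise nonnegative, $\frac2\pi\operatorname{avg}(\arcsin X)\ge\frac{5}{8\pi}\tau\ge\tau/6$. Lemma 5 gives $\Lambda\ge1/(396\sqrt D)$, and F.2 proves the claim.

*Part (ii).* Marcus, Spielman and Srivastava [17] prove that for every $n$ and every $D\ge3$, some sum $C$ of $D$ permutation matrices of order $n$ satisfies $\|C-\frac DnJ\|\le2\sqrt{D-1}$. For $D\le2$, any such sum satisfies $\|C-\frac DnJ\|\le D\le2\sqrt D$. In both cases $\|J-\frac nDC\|\le2n/\sqrt D$.

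Let the links be the off-diagonal nonzero positions of $C$. There are at most $nD$ of them. Let $P$ be $\frac nDC$ with its diagonal set to zero. The removed entries are at most $1+2n/\sqrt D$, so
$$\|J-P\|\le1+\frac{4n}{\sqrt D}\le\frac{5n}{\sqrt D}.$$
Hence $\lambda\le5/\sqrt D$, and the spectral design has $L_\infty\le10M/\sqrt D$. ∎

## PROOF OF THEOREM 5

Let $Z$ be the set of failed agents, and let $(P,p,q)$ be feasible for $\mathcal N$. Given $A$, let $z$ be the indicator vector of the members of $A$ that are not isolated. After the failures, the estimates are $\ell_i=(Pz)_i-p_i/2$ for $i\notin Z$, and $\ell_i=-p_i/2$ for $i\in Z$.

Removing a member of $Z$ from $B$ increases the expression in (5), so we may assume $B\cap Z=\emptyset$. Put $y=\mathbf 1_{A\setminus Z}-\mathbf 1_B$, $t=\mathbf 1^\top y$ and $k=|A\cap Z|$. Twice that expression equals
$$2(t+k)|A|-(t+k)^2-2y^\top Pz+p^\top y+\sum_{i\in A\cap Z}p_i.\tag{13}$$
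Applying (1) to $(y/2,z)$ and doubling gives
$$-2y^\top Pz\le-2t\,\mathbf 1^\top z+\frac{t^2}2+\frac12\sum_ip_iy_i^2+2\sum_{j\in A}q_j.$$
The number $y_i^2/2+y_i$ is $3/2$ when $y_i=1$ and is nonpositive otherwise. Hence (13) is at most
$$2t\big(|A|-\mathbf 1^\top z\big)+2k|A|+\Big[\frac{t^2}2-(t+k)^2\Big]+2\sum_{i\in A}(p_i+q_i).$$
Here $t\le|A|$ and $0\le|A|-\mathbf 1^\top z\le k$. The bracket is at most $k^2$, and $k\le\min(\kappa,|A|)$. Thus
$$Q(A,\ell)\le\frac52\kappa|A|+\sum_{i\in A}(p_i+q_i).$$
F.1 now gives the first inequality in (i) and the upper bound in (ii).

Removing links only relaxes (4), so $\vartheta(\mathcal N')\ge\vartheta(\mathcal N)$. Next let all $\zeta_j$ equal one unit vector. Let $\xi_i$ equal that vector for $i\in Z$ and vanish otherwise. This is feasible for $\mathcal N'$ and gives $\vartheta(\mathcal N')\ge2\kappa/n-\kappa^2/n^2\ge\kappa/n$. The second inequality in (i) follows.

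For the lower bound in (ii), a local design for $\mathcal N'$ is also local for $\mathcal N$, so Theorem 3 gives $L_1\ge m\lambda/512$. Finally, let all $x_j$ equal one uniform random sign. Let $h_i$ equal that sign for $i\in Z$ and vanish otherwise. On $\mathcal N'$, F.3 gives $\Lambda\ge\kappa/n$, and F.2 gives $L_1\ge m\kappa/(32n)$. ∎
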